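# ON THE LIMITS OF FINITE CONVERGENCE TO A MINIMUM WITH A SHARP DERIVATIVE AND ON THE OPTIMAL ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We begin with a problem in the plane. Fix $0<\nu<1$ and minimize

$$f(x)=v\quad\text{on}\quad Q=\{x=(u,v):\ |u|^{1+\nu}\le v\le 1\}. \tag{1.1}$$

The solution is the origin, and $f(x)\ge |x|^{1+\nu}/4$ on $Q$. In the terminology of Antipin [1], this is a smooth minimum with a sharp derivative.

The proximal step and the gradient projection step both send $x$ to $x_+=\pi_Q(u,v-\alpha)$. Let $u>0$. The symmetry of $Q$ gives $u_+\ge0$. Moreover $u_+\neq0$, because all normals to $Q$ at points of the axis $u=0$ are vertical. Hence the iterative process never reaches the solution. For the continuous process $\dot x+x=x_+$ we have $\dot u\ge -u$, so neither $x$ nor $x+\dot x$ reaches it.

Thus the finite convergence asserted in Theorems 1–3 of [1] fails for $\nu>0$. Their proofs treat the ratio $|\dot x|/|x+\dot x-x^*|$, or its discrete analog, as bounded, which it need not be. The case $\nu=0$ of a sharp minimum [1–4] is not affected.

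This example only concerns particular processes, since one linear minimization solves (1.1). We ask what an *arbitrary* method can achieve under the hypotheses of Theorem 2 in [1]. Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ be convex. Write $X^*$ for the set of minimizers of $f$ on $Q$, $f^*$ for the minimum, and $d(x)=\operatorname{dist}(x,X^*)$. The hypotheses are

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|^\kappa\ \text{ on }\mathbb R^n,\qquad f(x)-f^*\ge\gamma\, d(x)^{1+\nu}\ \text{ on }Q, \tag{1.2}$$

where **$0<\nu<\kappa\le1$ throughout the paper**. The method knows $Q$ completely, and only calls to the oracle for $f$ are counted.

Call a face of $Q$ a *$\nu$-face* if it is the solution set of a linear function satisfying (1.2) for some $\gamma>0$. We prove the following.

* A finitely convergent method for all problems (1.2) on $Q$ exists if and only if some countable set meets every $\nu$-face. Otherwise even randomization, $C^\infty$ objectives and access to all derivatives do not help (Theorem 2). Semialgebraic sets satisfy the criterion.

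* The order of convergence $\kappa/\nu$ is attainable on every $Q$. On a certain planar set no method, deterministic or randomized, can guarantee a higher order (Theorems 1 and 3).

* If the one-point $\nu$-faces form a set of Hausdorff dimension $D>0$, no deterministic method can guarantee an order above $\kappa(n-1)/D$. For each $n\ge2$ and each possible $D>0$, some set attains this bound (Theorem 4).

* Let $\operatorname{diam}Q\le R$ and $K=LR^{\kappa-\nu}/\gamma$. For large $K$ and small $\varepsilon/R$, the number of calls needed to obtain $d(x)\le\varepsilon$, in the worst case over $Q$ and $n$, is

$$\Theta\big(K^{2/(1+3\kappa)}\big)+\frac{\ln\ln(R/\varepsilon)}{\ln(\kappa/\nu)} \tag{1.3}$$

(Theorems 1 and 5). The hidden constants depend only on $\kappa$ and $\nu$, and the coefficient of the second term is exact.

The closest earlier result is due to Dunn [5], who proved superlinear convergence of gradient projection for growth exponents between 1 and 2. It gives no lower bound for other methods. The complexity theory of growth conditions, from Nemirovskii and Nesterov [6] to [7–10], treats the range $\kappa\le\nu$, the only nontrivial range for unconstrained problems [7].

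Lower bounds of the shape (1.3), stated up to constant factors, are known for uniformly convex functions with Hölder derivatives of order at least two [11–13]. They concern growth exponents of at least 2 and deterministic methods, in a dimension that increases with the number of steps. We know of no earlier lower bound in the range $0<\nu<\kappa\le1$.

## 2. METHODS AND FACES WITH A SHARP DERIVATIVE

Let $\mathcal F(Q;L,\gamma)$ be the class of convex functions satisfying (1.2). Put

$$q=\kappa/\nu,\qquad \theta=2/(1+3\kappa).$$

The letter $C$ denotes positive constants depending only on $\kappa$ and $\nu$. Rescaling $x$ and $f$ preserves $K$, and the class increases with $L$. Hence an example with a given value of $K$ yields one for all $R,L,\gamma$ with the same or a larger value.

An oracle is *local* if it gives the same answer at $y$ for any two functions that coincide near $y$. The first-order oracle returns $f(y)$ and $\nabla f(y)$. A *method* generates points $y^0,y^1,\ldots\in\mathbb R^n$, where $y^k$ is a measurable function of the answers at $y^0,\ldots,y^{k-1}$ and, possibly, of a random seed. It may depend on $Q$ and on all parameters of the class. Our upper bounds use the first-order oracle, and our lower bounds hold for every local oracle.

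Let $N(\varepsilon)$ be the least $N$ such that some method achieves $d(y^N)\le\varepsilon$ with probability at least $1/2$ for each $f\in\mathcal F(Q;L,\gamma)$.

For $c\in\mathbb R^n$ put

$$a_c(x)=\langle c,x\rangle-\min_{z\in Q}\langle c,z\rangle,\qquad F(c)=\{x\in Q:\ a_c(x)=0\},$$

$$\Gamma_\gamma=\{c:\ a_c(x)\ge\gamma\operatorname{dist}(x,F(c))^{1+\nu}\ \text{ for all }x\in Q\}.$$

The $\nu$-faces are the sets $F(c)$ with $c\in\bigcup_{\gamma>0}\Gamma_\gamma$. A one-point $\nu$-face is called a *$\nu$-vertex*.

Let $c\in\Gamma_\gamma$, let $c'$ be arbitrary, and let $p$ be the projection of a point $x\in F(c')$ onto $F(c)$. Then $\gamma|x-p|^{1+\nu}\le\langle c,x-p\rangle\le\langle c-c',x-p\rangle$. Therefore

$$\operatorname{dist}(x,F(c))\le(|c-c'|/\gamma)^{1/\nu},\qquad x\in F(c'). \tag{2.1}$$

The set $\Gamma_\gamma$ is closed. Indeed, let $\Gamma_\gamma\ni c_k\to c$ and $x\in Q$. A limit point $p$ of the projections of $x$ onto $F(c_k)$ lies in $F(c)$ and satisfies $\langle c,x-p\rangle\ge\gamma|x-p|^{1+\nu}$.

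The first assertion of the next lemma is due to Mangasarian [14]. For the analog of the second in the case of sharp minima, see [4].

**Lemma 1.** *Let $f\in\mathcal F(Q;L,\gamma)$. Then $\nabla f$ has a constant value $c$ on $X^*$. Moreover, $X^*=F(c)$ is a $\nu$-face, and with $\rho=(\gamma/2L)^{1/(\kappa-\nu)}$,*

$$a_c(x)\ge\tfrac12\gamma\, d(x)\min\{d(x),\rho\}^\nu,\qquad x\in Q. \tag{2.2}$$

**Proof.** Take $x^*\in X^*$ and $c=\nabla f(x^*)$, so that $x^*\in F(c)$. The function $f-f^*-a_c$ is nonnegative on $\mathbb R^n$ and equals $-a_c\le0$ on $X^*$. Hence it vanishes on $X^*$ together with its gradient. This gives $X^*\subset F(c)$ and $\nabla f=c$ on $X^*$.

Let $x\in Q$ and $p=\pi_{X^*}(x)$. If $d(x)\le\rho$, then

$$a_c(x)=\langle c,x-p\rangle\ge f(x)-f^*-Ld(x)^{1+\kappa}\ge\tfrac12\gamma d(x)^{1+\nu}.$$

If $d(x)>\rho$, apply this to the point $p+\rho(x-p)/d(x)$. We obtain (2.2), and the remaining claims follow because $Q$ is bounded. $\square$

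## 3. CONVERGENCE WITH ORDER $\kappa/\nu$

The upper bound combines two known ideas: restarts [6] and the local superlinear behavior of gradient projection [5]. We use the following property of the fast gradient method [6, 15]. Given $x\in Q$, $r\ge d(x)$ and $N\ge1$, it makes $N$ first-order calls and returns $x'\in Q$ with

$$f(x')-f^*\le CLr^{1+\kappa}N^{-1/\theta}. \tag{3.1}$$

**Theorem 1.** *Let $\operatorname{diam}Q\le R$ and $K\ge1$. There are a deterministic first-order method and an integer $N_0\le CK^\theta$ such that*

$$d(y^{N_0+k})\le R\exp(-q^k)$$

*for all $f\in\mathcal F(Q;L,\gamma)$ and $k\ge0$. In particular, $N(\varepsilon)\le CK^\theta+\log_q\ln(R/\varepsilon)$ for $0<\varepsilon\le R/3$.*

**Proof.** Let $x_+=\pi_Q(x-\alpha\nabla f(x))$, and let $p,p_+$ be the projections of $x,x_+$ onto $X^*$. The projection inequalities give

$$\langle x-\alpha\nabla f(x)-x_+,\,x_+-p_+\rangle\ge0,\qquad \langle x_+-p,\,x_+-p_+\rangle\ge0.$$

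Adding them and using $c=\nabla f(p)$, we find

$$\alpha\, a_c(x_+)\le\big\langle x-p-\alpha(\nabla f(x)-c),\,x_+-p_+\big\rangle\le\big(d(x)+\alpha Ld(x)^\kappa\big)d(x_+). \tag{3.2}$$

Rescale so that $R=\gamma=1$ and $L=K$. Put $\alpha=1/L$ and $\rho_1=(4L)^{-1/(\kappa-\nu)}<\rho$. If $d(x)\le\rho_1$, then (2.2) and (3.2) give

$$\min\{d(x_+),\rho\}^\nu\le4Ld(x)^\kappa\le\rho_1^\nu.$$

Hence $d(x_+)/\rho_1\le(d(x)/\rho_1)^q$.

It remains to reach $d(x)\le\rho_1/e$. By (3.1) and (1.2), the bound $d\le2^{-j}$ can be halved in $\lceil C(K2^{-j(\kappa-\nu)})^\theta\rceil$ calls. At most $C\ln(4K)$ halvings are needed, and their total cost is at most $CK^\theta$. $\square$

## 4. A CRITERION FOR CONVERGENCE IN FINITELY MANY STEPS

All our lower bounds rest on one construction. It moves the solution from one $\nu$-face to a nearby one, changing the objective only in a small neighborhood. The pieces are joined by a smooth maximum [16]. Nested replacements of this kind also appear in Bai's work on uniformly convex functions [17].

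**Lemma 2.** *Let $c_k\in\Gamma_\gamma$, $0<r_k\le1$ and $w_k>0$, $k\ge0$, satisfy*

$$r_{k+1}\le\frac{r_k}{10},\qquad w_k\le\gamma r_k^\nu,\qquad \max\{w_{k+1},|c_{k+1}-c_k|\}\le\frac{w_k}{40}, \tag{4.1}$$

*and let $\Lambda=\sum w_kr_k^{-\kappa}<\infty$. Put $U_k=\{x\in\mathbb R^n:\operatorname{dist}(x,F(c_k))\le r_k\}$. There are convex functions $f_0,f_1,\ldots,f_\infty$ with the following properties.*

(a) *$f_k$ depends only on $c_j,r_j,w_j$ with $j\le k$, and $f_l=f_k$ outside $U_k$ for $k\le l\le\infty$.*

(b) *All the gradients are $\kappa$-Hölder with constant $B_n\Lambda$, where $B_n$ depends only on $n$. Also $|\nabla f_k-c_0|\le4w_0$ everywhere, and $|f_k|\le2w_0$ on $F(c_0)$.*

(c) *$f_\infty\in\mathcal F(Q;B_n\Lambda,\gamma)$. Its solution set is $F(c_\infty)$, where $c_\infty=\lim c_k$, and $\nabla f_\infty=c_\infty$ there. Moreover, $d(y)\ge0.9\,r_k$ for $y\notin U_k$.*

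(d) *If $w_k\le r_k^k$ for all $k$, then $f_\infty\in C^\infty$.*

**Proof.** Write $a_k=a_{c_k}$ and $d_k=\operatorname{dist}(\cdot,F(c_k))$. For $k\le l\le\infty$ we have $c_l\in\Gamma_\gamma$ and $|c_l-c_k|\le w_k/39$. By (2.1), the Hausdorff distance between $F(c_k)$ and $F(c_l)$ is at most $r_k/10$.

Let $\tilde d_k$ be the convolution of $d_k$ with a standard even mollifier of radius $r_k/20$. It is smooth, convex and 1-Lipschitz. It satisfies $d_k\le\tilde d_k\le d_k+r_k/20$, and its derivatives of order $m\ge1$ are $O(r_k^{1-m})$. In this proof the $O$-constants depend only on $n$ and $m$. Put

$$g_k=a_k+w_k\tilde d_k+\tfrac12\sum_{j<k}w_jr_j.$$

Given $x$, let $p$ be its projection onto $F(c_k)$, and choose $p'\in F(c_{k+1})$ within $r_k/10$ of $p$. The affine function $a_{k+1}-a_k$ is nonnegative at $p$ and nonpositive at $p'$, so it vanishes somewhere on the segment $[p,p']$. Hence $|a_{k+1}-a_k|\le w_k(d_k+r_k)/40$. Also $0\le\tilde d_{k+1}\le d_k+r_k$. Consequently,

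$$0.4\,r_k-1.05\,d_k\le\frac{g_{k+1}-g_k}{w_k}\le0.55\,r_k-0.95\,d_k. \tag{4.2}$$

Fix a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. With $b_k=w_kr_k/10$ define

$$\Delta_k=b_k\,\chi\big((g_{k+1}-g_k)/b_k\big),\qquad f_0=g_0,\qquad f_{k+1}=f_k+\Delta_k.$$

By (4.2), $\Delta_k=0$ where $d_k\ge3r_k/4$, and $\Delta_k=g_{k+1}-g_k$ where $d_k\le r_k/5$. The latter region contains $U_{k+1}$, so by induction $f_k=g_k$ on $U_k$.

The function $(s,t)\mapsto s+b_k\chi((t-s)/b_k)$ is convex and nondecreasing in both variables. Hence $f_{k+1}$ is convex on $\{d_k<r_k\}$. On $\{d_k>3r_k/4\}$ it equals $f_k$. By induction it is locally convex everywhere, and therefore convex.

Since $0\le\Delta_k\le w_kr_k$ and $|\nabla\Delta_k|\le2w_k$, the functions $f_k$ converge uniformly, with their gradients, to a convex function $f_\infty$. This proves (a) and the last two bounds in (b).

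The gradient of $\Delta_k$ is the product of $\chi'((g_{k+1}-g_k)/b_k)$ and $\nabla(g_{k+1}-g_k)$. The first factor lies in $[0,1]$ and has Lipschitz constant $O(1/r_k)$, hence Hölder constant $O(r_k^{-\kappa})$. The second is bounded by $2w_k$ and has Hölder constant $O(w_kr_k^{-\kappa}+w_{k+1}r_{k+1}^{-\kappa})$. Summing over $k$ completes (b).

The face $F(c_\infty)$ lies in $\{d_k\le r_k/10\}$, where $|\nabla f_k-c_k|\le w_k$. Thus $\nabla f_\infty=c_\infty$ on this face. Convexity gives $f_\infty-f^*\ge a_{c_\infty}$, and (c) follows.

For (d), put $e_k=b_{k+1}/b_k\le1$. The derivatives of order $i\ge1$ of $(g_{k+1}-g_k)/b_k$ are $O(r_k^{-i}+e_kr_{k+1}^{-i})$. A product of such derivatives with total order $m$ is $O(r_k^{-m}+e_kr_{k+1}^{-m})$. By the chain rule, the derivatives of order $m$ of $\Delta_k$ are $O(w_kr_k^{1-m}+w_{k+1}r_{k+1}^{1-m})$. These bounds are summable for each $m$. $\square$

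The next lemma is a form of the resisting oracle argument [18].

**Lemma 3.** *Let functions $f_0,f_1,\ldots,f_\infty$ and sets $U_1,U_2,\ldots$ be such that $f_l$ coincides with $f_k$ near every point outside $U_k$ whenever $1\le k\le l\le\infty$, $k<\infty$. Fix a method and its seed, and let $\tilde y^k$ be the point $y^k$ that it generates on $f_k$. If $\tilde y^k\notin U_{k+1}$ for all $k\ge0$, then on $f_\infty$ it generates $\tilde y^0,\tilde y^1,\ldots$*

**Proof.** Suppose that on every $f_l$ with $k\le l\le\infty$ the method begins with $\tilde y^0,\ldots,\tilde y^k$. This is true for $k=0$. Near $\tilde y^j$, $j\le k$, every $f_l$ with $l\ge k+1$ coincides with $f_{j+1}$. All these functions therefore produce the same answers and the same next point, which is $\tilde y^{k+1}$. $\square$

**Theorem 2.** *If a countable set meets every $\nu$-face of $Q$, then one deterministic first-order method stops at a solution after finitely many steps for all $L,\gamma$ and all $f\in\mathcal F(Q;L,\gamma)$.*

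*If there is no such set, then there are $L,\gamma$ with the following property. For every randomized method with a local oracle and every $\delta>0$, there is a $C^\infty$ function $f\in\mathcal F(Q;L,\gamma)$ on which the probability of ever generating a solution is less than $\delta$.*

**Proof.** In the first case, query the points of the countable set in turn and stop when $y\in F(\nabla f(y))$. This is the optimality condition, and by Lemma 1 it holds at one of the points.

For the second case, call a set $E$ of vectors *thin* if some countable set meets $F(c)$ for every $c\in E$. A countable union of thin sets is thin, so some $\Gamma_\gamma$ is not thin. Consider the open balls with rational center and radius whose intersection with $\Gamma_\gamma$ is thin, and remove them all from $\Gamma_\gamma$. The removed part is thin. Hence the remainder $E$ is nonempty, and its intersection with any ball centered in $E$ is not thin.

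We claim that for every Borel probability measure $\mu$ the set $\{c:\mu(F(c))>0\}$ is thin. A proper subface has smaller dimension, so each face of positive measure contains a minimal face of positive measure. Two distinct minimal faces intersect in a null set, because a nonempty intersection of faces is a face. There are therefore at most countably many minimal faces, and it suffices to choose a point in each.

Take $c_0\in E$, $r_0=1$ and $w_0=\min\{1,\gamma\}$. Suppose the data with indices up to $k$ are chosen. They determine $f_k$, and hence the distribution $\mu$ of $\tilde y^k$. By the two preceding paragraphs, there is $c_{k+1}\in E$ with

$$|c_{k+1}-c_k|\le w_k/40,\qquad \mu(F(c_{k+1}))=0.$$

Choose $r_{k+1}\le r_k/10$ so small that $\mu(U_{k+1})<\delta2^{-k-1}$, and put

$$w_{k+1}=\min\{w_k/40,\ \gamma r_{k+1}^\nu,\ r_{k+1}^{k+2}\}.$$

Then $\Lambda\le\sum r_k^k\le2$. Lemma 2 gives a $C^\infty$ function $f_\infty\in\mathcal F(Q;2B_n,\gamma)$. With probability greater than $1-\delta$ we have $\tilde y^k\notin U_{k+1}$ for all $k$. On this event, Lemma 3 and Lemma 2(c) give $d(y^k)>0$ for all $k$. $\square$

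On semialgebraic sets, one rounding step restores finite convergence.

**Corollary.** *A compact convex semialgebraic set $Q$ has finitely many $\nu$-faces. There are $\varepsilon_Q>0$ and a map $\Pi$, both independent of $f$, such that $d(y)<\varepsilon_Q$ implies $\Pi(y)\in X^*$ for every problem (1.2) on $Q$.*

**Proof.** Increasing $\nu$ can only add $\nu$-faces, so for the first claim we may take $\nu<1$ rational. The function $\gamma(c)=\max\{\gamma\le1:c\in\Gamma_\gamma\}$ on $\bigcup\Gamma_\gamma$ is then positive and semialgebraic. By cell decomposition [19], its domain is a finite union of connected $C^1$ manifolds on each of which it is continuous.

Along a compact $C^1$ arc in one of these manifolds, (2.1) shows that $F(c)$ is Hölder continuous in the Hausdorff metric with exponent $1/\nu>1$. Thus $F(c)$ is constant on each manifold.

By compactness, there is $\varepsilon_Q>0$ such that the $\nu$-faces within distance $\varepsilon_Q$ of any given $y$ have a common point. Take this point as $\Pi(y)$ and apply Lemma 1. $\square$

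## 5. A LOWER BOUND IN THE PLANE

We now construct sets with many $\nu$-vertices. Fix $0<s\le\nu$ and put

$$\ell_j=\big(2^{-j}(j+1)^{-2}\big)^{1/s},\qquad t_j=2^{-j}(j+1)^{-1}.$$

Let $A\subset[0,1]$ be the Cantor set whose level $j$ consists of $2^j$ intervals of length $\ell_j$, each containing two intervals of the next level at its ends. Define $\Sigma$ in the same way from the lengths $t_j$. A binary sequence $\omega$ determines points $u_\omega\in A$ and $\sigma_\omega\in\Sigma$, the digit 0 selecting the left interval.

Put $h(u_\omega)=\sigma_\omega$. On each gap of $A$, let $h$ equal the midpoint of the corresponding gap of $\Sigma$. Then $h:[0,1]\to[0,1]$ is nondecreasing, so $H(u)=\int_0^uh$ is convex. For $n\ge2$ define

$$G(u)=\sum_{i=1}^{n-1}H(u_i),\qquad Q_{s,n}=\{(u,v):\ u\in[0,1]^{n-1},\ G(u)\le v\le n\}.$$

**Lemma 4.** *For every $c$ there is $\gamma(c)>0$ such that $a_c\ge\gamma(c)\operatorname{dist}(\cdot,F(c))^{1+s}$ on $Q_{s,n}$. For $n=2$ and $c_\omega=(-\sigma_\omega,1)$, the face $F(c_\omega)$ is the point $(u_\omega,H(u_\omega))$, and one can take $\gamma(c_\omega)=1/32$. The $\nu$-vertices of $Q_{s,n}$ form a set of Hausdorff dimension $(n-1)s$.*

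**Proof.** Let $u\in[0,1]$, $u\neq u_\omega$, and let $j$ be the last level at which the two points lie in one interval. Then $|u-u_\omega|\le\ell_j$, and

$$|h(u)-\sigma_\omega|\ge\tfrac12(t_j-2t_{j+1})\ge\tfrac14\ell_j^s\ge\tfrac14|u-u_\omega|^s.$$

Integration gives

$$H(u)-H(u_\omega)-\sigma_\omega(u-u_\omega)\ge\tfrac18|u-u_\omega|^{1+s}. \tag{5.1}$$

If $\sigma\notin\Sigma$, the nonzero values of $|h-\sigma|$ are bounded away from zero. In that case $H(u)-\sigma u$ grows at least linearly away from its set of minimizers.

Let $c=(-\sigma,1)$ with $\sigma\in\mathbb R^{n-1}$, and let $J$ be the set of minimizers of $G(u)-\langle\sigma,u\rangle$ on the cube. For $x=(u,v)\in Q_{s,n}$ put $e=v-G(u)\in[0,n]$. For some $\gamma'>0$ we have

$$a_c(x)\ge e+\gamma'\operatorname{dist}(u,J)^{1+s},\qquad \operatorname{dist}(x,F(c))\le e+\sqrt n\,\operatorname{dist}(u,J).$$

This proves the first claim when the last coordinate of $c$ is positive. For $n=2$ and $c=c_\omega$, we get from (5.1)

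$$\operatorname{dist}(x,F(c))^{1+s}\le4e+4|u-u_\omega|^{1+s}\le32\,a_c(x).$$

If the last coordinate of $c$ is zero or negative, then $F(c)$ is $Q_{s,n}\cap(J\times\mathbb R)$ or $J\times\{n\}$, respectively, for a face $J$ of the cube. In both cases $a_c$ grows at least linearly, since $G$ is Lipschitz.

The function $H$ is affine on the gaps of $A$. Hence the $\nu$-vertices are the points of the graph of $G$ over $A^{n-1}$, together with finitely many upper corners. The set $A^{n-1}$ is covered by $2^{j(n-1)}$ cubes of side $\ell_j=2^{-j/s+o(j)}$. Its uniform measure gives mass $O(2^{-j(n-1)})$ to any set of diameter at most $\ell_j$. By the mass distribution principle [20], its dimension is $(n-1)s$. $\square$

**Theorem 3.** *For any $R,L,\gamma$ with $K\ge1$, there are a compact convex set $Q\subset\mathbb R^2$ of diameter at most $R$ and a random function $f\in\mathcal F(Q;L,\gamma)$ with the following property. For every randomized method with a local oracle, with probability at least $7/8$,*

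$$d(y^k)\ge R\exp(-Cq^k)\qquad\text{for all }k\ge0. \tag{5.2}$$

**Proof.** Take $Q=Q_{\nu,2}$, $R=3$ and $\gamma=1/32$. Fix $0<\beta\le1/32$ with $2B_2\beta\le1/96$. Starting from $i_0=0$, define

$$r_k=\tfrac12\ell_{i_k},\qquad w_k=\beta2^{-k}r_k^\kappa,\qquad j_k=\lceil\log_2(40/w_k)\rceil,\qquad i_{k+1}=j_k+k+4.$$

Since $w_k\le\gamma r_k^\nu\le2^{-i_k}$, we have $j_k\ge i_k+5$.

Call the positions $j_k+1,\ldots,i_{k+1}$ block $k+1$. Let the digits of $\omega$ in the blocks be independent fair bits, and let all other digits be zero. Let $c_k$ be the vector $c_{\omega'}$, where $\omega'$ is obtained from $\omega$ by setting all digits after position $i_k$ to zero.

Then $r_{k+1}\le r_k/10$, and both $w_{k+1}$ and $|c_{k+1}-c_k|$ are at most $2^{-j_k}\le w_k/40$. Thus Lemma 2 applies with $\Lambda=2\beta$. It gives $f=f_\infty\in\mathcal F(Q;1/96,1/32)$, and for these parameters $K\le1$.

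The point $\tilde y^k$ depends only on the seed and the first $k$ blocks. Given these, the disk $U_{k+1}$ has $2^{k+4}$ equally likely positions. The abscissas of their centers are left ends of distinct intervals of level $i_{k+1}$, so the disks are disjoint. The probability that $\tilde y^k\in U_{k+1}$ for some $k$ is therefore at most $\sum2^{-k-4}=1/8$. Outside this event, Lemmas 2 and 3 give $d(y^k)\ge0.9\,r_{k+1}$ for all $k$.

It remains to estimate $r_k$. The definitions give

$$i_{k+1}\le qi_k+2q\log_2(i_k+1)+2k+C.$$

Since $i_k\ge k$, this implies $i_{k+1}+1\le C(i_k+1)$, whence $\log_2(i_k+1)\le Ck$. Substituting back, we get

$$q^{-k-1}i_{k+1}\le q^{-k}i_k+C(k+1)q^{-k}.$$

As $q>1$, it follows that $i_k\le Cq^k$ and $r_k\ge\exp(-Cq^k)$. $\square$

For this set and fixed $L,\gamma$, Theorems 1 and 3 give $N(\varepsilon)=\log_q\ln(R/\varepsilon)+O(1)$ as $\varepsilon\to0$. Memory, randomization and complete local information together save only a bounded number of steps over the method of Theorem 1, whose final phase is plain gradient projection.

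## 6. THE ORDER OF CONVERGENCE ON A GIVEN SET

Say that an order $p>1$ is *attainable on $Q$* if, for all $L,\gamma$, some deterministic method has the following property: for each $f\in\mathcal F(Q;L,\gamma)$, the inequality $d(y^k)\le\exp(-p^k)$ holds for all large $k$. Let $q(Q)$ be the supremum of the attainable orders. The oracle may be the first-order one or any stronger local oracle.

**Theorem 4.** *If the $\nu$-vertices of $Q\subset\mathbb R^n$ form a set of Hausdorff dimension $D>0$, then*

$$\frac\kappa\nu\le q(Q)\le\frac{\kappa(n-1)}D. \tag{6.1}$$

*In particular, $D\le\nu(n-1)$. For $Q=Q_{s,n}$ with $0<s\le\nu$ and $n\ge2$, the right inequality is an equality: $q(Q)=\kappa/s$.*

**Proof.** The left inequality follows from Theorem 1. For the right one, fix

$$0<b<D,\qquad m>n-1,\qquad p>\max\{1,\kappa m/b\}.$$

Let $E_\gamma$ consist of the unit vectors $c\in\Gamma_\gamma$ for which $F(c)$ is a single point $x(c)$. For $E\subset E_\gamma$, let $\lambda(E)$ be the infimum of $\sum(\operatorname{diam}Z_i)^b$ over countable covers $\{Z_i\}$ of $x(E)$. This set function is countably subadditive. Since $b<D$, we can fix $\gamma$ with $\lambda(E_\gamma)>0$.

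Consider the dyadic cubes $I$ of side $|I|\le1$ that meet the unit sphere. As $m>n-1$, there is $\beta>0$ with $\beta\sum|I|^m<\lambda(E_\gamma)$. Start with $E=E_\gamma$. As long as some cube $I$ meets $E$ and satisfies $\lambda(E\cap I)\le\beta|I|^m$, delete it from $E$. Continue transfinitely, taking intersections at limit stages. Each cube is deleted at most once, so the process stops, and by subadditivity the final set $E$ is nonempty.

Every cube that meets this $E$ satisfies $(\operatorname{diam}x(E\cap I))^b>\beta|I|^m$. Let $c\in E$ and $0<t\le1$, and apply this to a cube containing $c$ with diameter in $(t/2,t]$. It follows that for every $y\in\mathbb R^n$ there is $c'\in E$ with

$$|c'-c|\le t,\qquad |x(c')-y|>\beta't^{m/b}, \tag{6.2}$$

where $\beta'>0$ does not depend on $c,t,y$.

Put $r_k=r_0^{p^k}$ and $w_k=2^{-k}r_k^\kappa$. If $r_0$ is small enough, the conditions on $r_k$ and $w_k$ in (4.1) hold, and $r_{k+1}\le\beta'(w_k/40)^{m/b}$ for all $k$.

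Fix a deterministic method and $c_0\in E$. Once $c_0,\ldots,c_k$ are chosen, the point $\tilde y^k$ is determined. Choose $c_{k+1}$ by (6.2) with $c=c_k$, $t=w_k/40$ and $y=\tilde y^k$. Then $\tilde y^k\notin U_{k+1}$. Lemmas 2 and 3 give $f\in\mathcal F(Q;2B_n,\gamma)$ with

$$d(y^k)\ge0.9\,r_0^{p^{k+1}}\qquad\text{for all }k.$$

Hence $q(Q)\le p$. Letting $b\to D$ and $m\to n-1$, we obtain $q(Q)\le\max\{1,\kappa(n-1)/D\}$. Since $q(Q)>1$, this proves (6.1).

On $Q_{s,n}$, the method of Theorem 1 converges and eventually makes only gradient projection steps. By (3.2) and Lemma 4, these steps satisfy $d(x_+)\le C_fd(x)^{\kappa/s}$, with a constant $C_f$ depending on the problem. Thus $q(Q_{s,n})\ge\kappa/s$, which equals $\kappa(n-1)/D$ by Lemma 4. $\square$

Consequently, every number in $[\kappa/\nu,\infty)$ is the optimal order of convergence on some planar set.

## 7. A LOWER BOUND IN LARGE DIMENSION

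It remains to show that the two terms in (1.3) add up. We hide the planar problem behind a smoothed chain of affine functions of the type used in [18, 21], with random directions as in [22]. The feasible set must be fixed in advance and provide the growth (1.2) at every possible solution. We achieve this by giving each solution its own exposing direction.

**Theorem 5.** *For any $R,L,\gamma$ with $K\ge1$, there is a compact convex set $Q$ of diameter at most $R$, in dimension at most $CK^{5\theta}$, such that for every local oracle*

$$N(\varepsilon)\ge C^{-1}K^\theta+\log_q\ln(R/\varepsilon)-C,\qquad 0<\varepsilon\le R/C.$$

**Proof.** Fix an integer $T\ge1$, and put $\delta=T^{-3/2}/28$ and $m=\lceil512\,T/\delta^2\rceil$. Choose unit vectors $\eta_\tau$, indexed by $\tau\in\{1,\ldots,m\}^T$, with pairwise inner products at most $1/2$. By the standard packing bound for the sphere, they exist in dimension $O(T\log m)$.

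Write $x=(\xi,\eta,z)$, where $\xi\in\mathbb R^{T\times m}$ and $z\in\mathbb R^2$. With $e_{i,j}$ the standard basis of $\mathbb R^{T\times m}$, set

$$V_\tau=\Big(-T^{-1/2}\sum_{i=1}^Te_{i,\tau_i},\ \eta_\tau\Big),\qquad Q=\operatorname{conv}\{V_\tau\}\times Q_{\nu,2}.$$

The dimension is $O(T^5)$, and the diameter is less than $R=4$.

*The objective.* Denote by $\varphi_k$ the random planar functions $f_k$ from the proof of Theorem 3, and keep the notation $U_k$ for their disks. By Lemma 2(b), $|\nabla\varphi_k|\le2$ and $|\varphi_k(z)|\le1+2|z|$. Choose $\tau$ uniformly and independently of these functions, and put

$$\psi_0=2\sqrt{1+|x|^2}-6,\qquad \psi_i=\xi_{i,\tau_i}-4i\delta\quad(1\le i\le T),$$

$$\psi_{T+1}=T^{-1/2}\Big(-\frac12+\frac{\varphi(z)-\langle\eta_\tau,\eta\rangle}{100}\Big),$$

where $\varphi$ is one of the $\varphi_k$. For $|x|\le8$,

$$-\tfrac34T^{-1/2}\le\psi_{T+1}\le-\tfrac14T^{-1/2}=-7T\delta. \tag{7.1}$$

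Let $S(b)=\max_p\{\langle p,b\rangle-\delta|p|^2/2\}$, where $p$ runs over the unit simplex. This function is convex and nondecreasing in each argument. Its gradient is the maximizer $p$, that is, the projection of $b/\delta$ onto the simplex. If $b_j<\max_ib_i-\delta$, then $p_j=0$, and the argument $b_j$ may be omitted. Define

$$f_i=S(\psi_0,\ldots,\psi_i)\quad(0\le i\le T),$$

$$f_{T+k}=S(\psi_0,\ldots,\psi_{T+1})\ \text{ with }\varphi=\varphi_k\quad(1\le k\le\infty).$$

The objective is the convex function $f=f_\infty$.

*Smoothness.* The Jacobian of $\psi=(\psi_0,\ldots,\psi_{T+1})$ has norm at most 3 and Hölder constant at most $C$. The vector $\nabla S(\psi(x))$ has norm at most 1 and Lipschitz constant at most $3/\delta$. Hence $\nabla f$ is $\kappa$-Hölder with constant $C\delta^{-\kappa}$.

*Growth.* Let $z^*\in[0,1]^2$ be the solution of the planar problem, and put $x^*=(V_\tau,z^*)$. Then $|x^*|\le2$ and $\psi_i(x^*)\le-T^{-1/2}$ for $0\le i\le T$. By (7.1), only the last argument of $S$ is active near $x^*$, so

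$$\nabla f(x^*)=\frac{(0,-\eta_\tau,c_\omega)}{100\sqrt T}.$$

For $x=(V_{\tau'},z)\in Q$ we obtain

$$100\sqrt T\,\langle\nabla f(x^*),x-x^*\rangle=1-\langle\eta_\tau,\eta_{\tau'}\rangle+a_{c_\omega}(z)\ge\tfrac1{32}|x-x^*|^{1+\nu}.$$

For $\tau'=\tau$ this is Lemma 4, and otherwise the middle expression is at least $1/2$. The left side is affine in $x$ and the right side is convex, so the inequality between them extends to all of $Q$.

Thus $x^*$ is the unique solution, and (1.2) holds with $\gamma=1/(3200\sqrt T)$. The value of $K$ for this example is at most $C_1T^{1/\theta}$, where $C_1$ depends only on $\kappa$ and $\nu$.

*Information.* For $1\le i\le T$ and $k\ge1$ put

$$W_i=\{x:\ |x|\le8\ \text{ and }\ |\xi_{j,\tau_j}|>\delta\text{ for some }j\ge i\},\qquad W_{T+k}=\{x:\ z\in U_k\}.$$

We check that these sets satisfy the hypothesis of Lemma 3. For $W_{T+k}$ this follows from Lemma 2(a). Now let $i\le T$ and $x\notin W_i$.

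If $|x|>8$, then $\psi_0>|x|+2$, while all other arguments are at most $|x|$. If $|x|\le8$, then $\psi_i\ge-(4i+1)\delta$, while $\psi_j\le-(4i+3)\delta$ for $i<j\le T+1$; for $j=T+1$ we use (7.1). In both cases the arguments with $j>i$ may be omitted near $x$, as required.

For $i<T$, the point $\tilde y^i$ is independent of $\tau_{i+1},\ldots,\tau_T$. A vector of norm at most 8 has at most $64/\delta^2$ coordinates exceeding $\delta$ in absolute value. Therefore

$$\mathsf P\{\tilde y^i\in W_{i+1}\}\le\frac{64}{m\delta^2}\le\frac1{8T}.$$

For $k\ge0$, the point $\tilde y^{T+k}$ depends only on the seed, $\tau$ and the first $k$ blocks of $\omega$. As in Theorem 3, it lies in $W_{T+k+1}$ with probability at most $2^{-k-4}$. By Lemma 3, with probability at least $3/4$,

$$d(y^{T+k})\ge0.9\,r_{k+1}\ge R\exp(-Cq^k)\qquad\text{for all }k\ge0.$$

A method that succeeds earlier can repeat its answer. Hence $N(\varepsilon)>T+k$ whenever $\varepsilon<R\exp(-Cq^k)$. Take the largest such $k$, put $T=\lfloor(K/C_1)^\theta\rfloor$, and rescale. If this $T$ is zero, use Theorem 3 instead. $\square$

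## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 11, 1703–1713 (1994).
2. B.T. Polyak, *Introduction to Optimization*, New York (1987).
3. M.C. Ferris, *Mathematical Programming*, **50**, 359–366 (1991).
4. J.V. Burke and M.C. Ferris, *SIAM J. Control Optim.*, **31**, No. 5, 1340–1359 (1993).
5. J.C. Dunn, *SIAM J. Control Optim.*, **19**, No. 3, 368–400 (1981).
6. A.S. Nemirovskii and Yu.E. Nesterov, *USSR Comput. Math. Math. Phys.*, **25**, No. 2, 21–30 (1985).
7. V. Roulet and A. d'Aspremont, arXiv:1702.03828 (2017).
8. B. Grimmer, arXiv:2104.10196 (2021).
9. A.L. Wang, arXiv:2512.13863 (2025).
10. L. Jiang, K. Tang, and Z. Zhang, arXiv:2607.11878 (2026).
11. Y. Arjevani, O. Shamir, and R. Shiff, *Mathematical Programming*, **178**, 327–360 (2019).
12. G. Kornowski and O. Shamir, arXiv:2010.06642 (2020).
13. C.S. Bai and B. Bullins, arXiv:2409.10773 (2024).
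14. O.L. Mangasarian, *Operations Research Letters*, **7**, No. 1, 21–26 (1988).
15. O. Devolder, F. Glineur, and Yu. Nesterov, *Mathematical Programming*, **146**, 37–75 (2014).
16. D. Azagra, *Proc. London Math. Soc.*, **107**, No. 4, 799–824 (2013).
17. C.S. Bai, arXiv:2611.05527 (2026).
18. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, New York (1983).
19. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge (1998).
20. K. Falconer, *Fractal Geometry*, Chichester (1990).
21. C. Guzmán and A. Nemirovski, *Journal of Complexity*, **31**, No. 1, 1–14 (2015).
22. B. Woodworth and N. Srebro, arXiv:1709.03594 (2017).
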